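# The Communication Cost of the Regularization Path for Distributed Linear SVM

Claude

*Autonomous unpublished manuscript*

## Abstract

A linear support vector machine (SVM) is usually trained for many values of its regularization parameter, but communication bounds for distributed solvers concern one value. This paper determines the cost of the whole regularization path, up to logarithmic factors and in the worst case over data sets and dimensions. We consider the averaged hinge loss with instances in the unit ball. Models that are $\epsilon$-accurate for every regularization parameter above $\lambda$ can be computed in $\tilde O(\lambda^{-1/3}\epsilon^{-2/3})$ rounds, each a single allreduce of a model-sized vector. Our main result is that this is optimal for small $\lambda$ and $\epsilon$. The lower bound counts bits and holds for every randomized protocol, with no restriction on interaction, message content or local computation. More generally, $N$ evenly spread parameter values in $[\lambda,2\lambda]$ cost $\tilde\Theta(N^{2/3}(\lambda\epsilon)^{-1/3})$ rounds, for $N$ up to a small multiple of $\epsilon^{-1/2}$. Thus $N$ models cost $N^{2/3}$ times as much as one.

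## 1. Introduction

When training data are spread over a cluster, communication often dominates the running time. Let the instances $\{(x_i,y_i)\in\mathbf R^n\times\{-1,1\}\}_{i=1}^l$, with $\|x_i\|\le1$, be partitioned among $K$ machines. We study the L1-SVM problem

$$\min_{w\in\mathbf R^n}\quad P_\lambda(w)\equiv\frac\lambda2\|w\|^2+\frac1l\sum_{i=1}^l(1-y_iw^Tx_i)_+, \tag{1}$$

where $(r)_+=\max(r,0)$. This is the usual formulation with penalty parameter $C=1/(\lambda l)$, scaled so that $P_\lambda(0)=1$. A model $w$ is *$\epsilon$-accurate for $\lambda$* if $P_\lambda(w)\le\min P_\lambda+\epsilon$.

Lee & Roth (2015) solve the dual of (1) with one size-$n$ *allreduce* per iteration and prove global linear convergence, with a constant that depends on the data. Their analysis, like that of related solvers, treats $C$ as given. In applications $C$ must be selected, and the usual procedure is to train on a grid of values or to follow the regularization path. All these problems share the same data, so what is communicated for one should help with the others. For ridge regression, a single Krylov space serves every parameter value. It is natural to ask how much can be shared for SVM.

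In this work, we answer this question. For $N$ parameter values that are at least $\lambda$, the governing quantity is

$$D\equiv\Big(\frac{N^2}{\lambda\epsilon}\Big)^{1/3}. \tag{2}$$

- All $N$ models can be computed in $\tilde O(N+D)$ rounds, for any $n$, any $K$ and any partition (Theorem 2.2).
- Suppose $\lambda$ and $N\sqrt\epsilon$ are below an absolute constant, and the values lie in $[\lambda,2\lambda]$ and are $\lambda/(2N)$ apart. Then two machines must exchange $\tilde\Omega(\min\{n,l,D\}^2)$ bits (Theorem 3.5). For $n$ and $l$ of order $D$, this is $\tilde\Omega(D)$ rounds, which is essentially the cost of sending the entire data set.

An $\epsilon$-accurate path corresponds to $N\approx\epsilon^{-1/2}$. The table compares the resulting round counts, omitting logarithmic factors. The first two path entries come from solving each grid problem separately.

| Method | One value | Whole path |
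|---|---|---|
| DisDCA, CoCoA+ (Yang, 2013; Ma et al., 2015) | $(\lambda\epsilon)^{-1}$ | $\lambda^{-1}\epsilon^{-3/2}$ |
| Accelerated CoCoA+ (Ma et al., 2021) | $(\lambda\epsilon)^{-1/2}$ | $\lambda^{-1/2}\epsilon^{-1}$ |
| This paper: upper bound and worst-case lower bound | $(\lambda\epsilon)^{-1/3}$ | $\lambda^{-1/3}\epsilon^{-2/3}$ |

The upper bound adapts the sample-reuse technique of Jin et al. (2025). Our key contribution is the lower bound. We show that the path of one SVM can solve $N$ unrelated right-hand sides of a shared linear system. We then show that these moderately conditioned solves are together as hard as one badly conditioned solve.

Section 2 gives the algorithm and its analysis, and Section 3 proves the lower bound. Earlier results are discussed in Section 4, and Section 5 states what remains open.

## 2. Distributed Training for Many Parameter Values

We first fix the model. Local computation is exact, the machines share random numbers, and each machine knows the global indices of its instances. Let $\lambda,\epsilon\in(0,1/2]$ and $\Pi\equiv nlN/(\lambda\epsilon)$. A *round* is one allreduce of a vector with $n+O(1)$ entries of $O(\log\Pi)$ bits each. The symbols $\tilde O$, $\tilde\Omega$ and $\tilde\Theta$ hide powers of $\log\Pi$.

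### 2.1. Algorithm

We are given $\lambda_1,\dots,\lambda_N\ge\lambda$. The loss is 1-Lipschitz, so $w=0$ is $1/(2\lambda_j)$-accurate for $\lambda_j$. We may therefore assume $\lambda_j\le1/\epsilon$.

Every 1-accurate model has norm at most $2/\sqrt\lambda$. Hence rounding the data toward zero to $O(\log\Pi)$ bits costs at most $\epsilon/4$ in accuracy. After this rounding, an instance can be broadcast in one round.

**Forming the sub-problems:** Replace $(r)_+$ by $\max_{0\le a\le1}(ar-\epsilon a^2/4)$, which changes the objective by at most $\epsilon/4$. The loss of instance $i$ becomes a convex, 1-Lipschitz function $\phi_i(w)$ whose gradient is $L$-Lipschitz, where $L=2/\epsilon$. For a fixed $j$, put

$$g\equiv\frac1l\sum_{i=1}^l\phi_i,\qquad F(w)\equiv g(w)+\frac{\lambda_j}2\|w\|^2 .$$

It suffices to minimize $F$ to accuracy $\epsilon/4$. Set

$$m=100+\lceil D\rceil,\qquad \mu=100L/m,\qquad \nu=\mu+\lambda_j,\qquad \gamma=\lambda_j/\nu .$$

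We use the accelerated proximal point method. Its sub-problem at $v$ is to find the minimizer $p(v)$ of $F(w)+\frac\mu2\|w-v\|^2$. Equivalently, $p(v)$ minimizes

$$G\equiv\frac1l\sum_{i=1}^lG_i,\qquad G_i(w)\equiv\phi_i(w)+\frac\nu2\Big\|w-\frac\mu\nu v\Big\|^2. \tag{3}$$

**Solving a sub-problem:** A *list* consists of $m$ independent uniform indices and a uniform stopping position in $\{0,\dots,m-1\}$. An *epoch* from $z$ first uses one round to obtain a vector $\hat g$ with $\|\hat g-\nabla G(z)\|\le\zeta$, where $\zeta$ is the rounding error. Starting at $w=z$, it then applies

$$w\leftarrow w-\eta\big(\nabla G_i(w)-\nabla G_i(z)+\hat g\big),\qquad\eta=\frac1{10(L+\nu)}, \tag{4}$$

for the successive indices of a list, up to the stopping position. Once the listed instances have been broadcast, every machine can perform (4) by itself.

**Reusing the lists:** The same lists serve all sub-problems of all $N$ problems. To keep later sub-problems independent of the lists, we round each solution to a randomly shifted lattice.

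**Algorithm 1** Distributed training for $\lambda_1,\dots,\lambda_N$

1. Draw independent lists $S_1,\dots,S_E$ and broadcast their instances.
2. For each $j$, set $w^0=v^0=0$, and for $k=1,\dots,T$:
   - 2.1. Starting from $z=\mu v^{k-1}/\nu$, run $E$ successive epochs with $S_1,\dots,S_E$.
   - 2.2. Draw a fresh uniform $\xi\in[0,1]^n$. Let $w^k$ be the point of $h(\mathbf Z^n+\xi)$ nearest to the result.
   - 2.3. Set $v^k=w^k+\frac{1-\sqrt\gamma}{1+\sqrt\gamma}(w^k-w^{k-1})$.
3. For each $j$, output the last iterate.

The parameters $T$, $h$, $E$ and $\zeta$ are chosen in the analysis.

### 2.2. Convergence Analysis

The quantities $m,L,\mu,\nu,\gamma$ and their reciprocals are all bounded by fixed powers of $\Pi$.

**Lemma 2.1** *For every constant $A$, there are $E=O(\log\Pi)$ and $\zeta=\Pi^{-O(1)}$ with the following property. If $v$ is independent of the lists, then the result $z$ of step 2.1 at $v$ satisfies $\mathbb E\|z-p(v)\|\le\Pi^{-A}$.*

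**Proof:** Let $\Delta=G-\min G$ and $L'=L+\nu$. Each $G_i$ is convex and $L'$-smooth, and $G$ is $\nu$-strongly convex. By Theorem 1 of Johnson & Zhang (2013), an epoch with an exact gradient and a fresh list multiplies the expectation of $\Delta$ by at most

$$\frac1{\nu\eta(1-2L'\eta)m}+\frac{2L'\eta}{1-2L'\eta}\le\frac12 .$$

Here we used $m\ge50L'/\nu$.

The maps $w\mapsto w-\eta\nabla G_i(w)$ are nonexpansive, so the error in $\hat g$ moves the result by at most $m\eta\zeta$. Because $\|\nabla G\|^2\le2L'\Delta$, the function $\sqrt\Delta$ is $\sqrt{L'}$-Lipschitz. The gap $\Delta_e$ after $e$ epochs therefore satisfies

$$\sqrt{\mathbb E\Delta_{e+1}}\le\sqrt{\mathbb E\Delta_e/2}+\sqrt{L'}\,m\eta\zeta .$$

At the starting point $\|\nabla G\|\le1$, so $\Delta_0\le1/(2\nu)$. The claim follows from $\|z-p(v)\|^2\le2\Delta(z)/\nu$. ■

**Theorem 2.2** *With probability at least $0.99$, Algorithm 1 gives every machine an $\epsilon$-accurate model for each of $\lambda_1,\dots,\lambda_N$. It uses $O((N+D)\log^2\Pi)$ rounds.*

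**Proof:** Consider an *ideal run* that uses the same shifts but replaces the result of step 2.1 by $p(v^{k-1})$. This run is independent of the lists.

The Moreau envelope $F_\mu(v)=\min_w\{F(w)+\frac\mu2\|w-v\|^2\}$ is $\mu$-smooth and $\gamma\mu$-strongly convex. It has the same minimizer as $F$, and its gradient is $\mu(v-p(v))$. Thus the ideal run is Nesterov's method on $F_\mu$, with gradient errors of norm at most $\delta=\mu h\sqrt n$ and initial gap at most 1. For this method, Proposition 4 of Schmidt et al. (2011) gives

$$\sqrt{F_\mu(w^k)-\min F_\mu}\le\sqrt2\,(1-\sqrt\gamma)^{k/2}+k\delta\sqrt{2/(\gamma\mu)} .$$

Choose $T=O(\sqrt{1+\mu/\lambda}\,\log\Pi)$ and then $h=\Pi^{-O(1)}$. By strong convexity, the last iterate can be brought within any prescribed inverse power of $\Pi$ of the minimizer. Since $F$ is smooth, it then minimizes $F$ to accuracy $\epsilon/4$.

Now apply step 2.1 to the point $v^{k-1}$ of the ideal run. Two points at distance $r$ are rounded differently with probability at most $nr/h$. By Lemma 2.1, the result is rounded differently from $p(v^{k-1})$ with probability at most $n\Pi^{-A}/h$. For large $A$, none of these $NT$ events occurs with probability at least $0.99$. In that case the real and ideal runs coincide, by induction on $k$.

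The number of rounds is $Em+NTE$. The bound follows because $\mu/\lambda=200/(\lambda\epsilon m)$ and $N/\sqrt{\lambda\epsilon D}=D$. ■

An *$\epsilon$-accurate path above $\lambda$* assigns to every $\lambda'\ge\lambda$ a model that is $\epsilon$-accurate for $\lambda'$.

**Corollary 2.3** *With probability at least $0.99$, an $\epsilon$-accurate path above $\lambda$ can be computed in $O\big(\lambda^{-1/3}\epsilon^{-2/3}\log^3\frac{nl}{\lambda\epsilon}\big)$ rounds.*

**Proof:** Let $w$ be $\epsilon'$-accurate for $\lambda_0$, where $\epsilon'=\epsilon/4$, and let $w^*$ be the exact solution. Then $\|w\|\le2/\sqrt{\lambda_0}$ and $\|w-w^*\|\le\sqrt{2\epsilon'/\lambda_0}$.

Take $\lambda'\in[\lambda_0,(1+a)\lambda_0]$ with $a=\sqrt{\epsilon/8}$. For any $w'$, writing $r=\|w'-w^*\|$, we have

$$\begin{aligned}P_{\lambda'}(w)-P_{\lambda'}(w')&\le\epsilon'-\tfrac12\lambda_0r^2+a\lambda_0\|w\|\,\|w-w'\|\\&\le\epsilon'+2a^2+2a\sqrt{2\epsilon'}=\epsilon .\end{aligned}$$

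It therefore suffices to apply Theorem 2.2 to a geometric grid of ratio $1+a$ on $[\lambda,1/\epsilon]$. This grid has $O(\epsilon^{-1/2}\log\frac1{\lambda\epsilon})$ points. ■

### 2.3. Practical Issues

The proof of Theorem 2.2 does not require the $N$ problems to have the same loss. Problem $j$ may relabel the instances and give them weights in $[0,1]$, provided these can be computed from a broadcast instance and its index. The same bound thus covers any $N$ combinations of parameter values, cross-validation folds and class weights.

The broadcasts in step 1 can be merged into one message, and the $N$ problems can run side by side. This reduces synchronization without changing the communication volume. Note that step 1 reveals raw instances to the other machines.

## 3. A Matching Lower Bound

In this section there are two machines. A protocol is any measurable, randomized, interactive procedure, and its cost is the largest total number of bits it exchanges. Only machine 1 has to produce the output. Once the randomness is fixed, a protocol of cost $B$ partitions the pairs of inputs into at most $2^B$ product sets, one for each transcript.

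Machine $k$ will hold a $d\times d$ unitary matrix $U_k$, and we write $U=U_1U_2$. Throughout, $d$ exceeds a sufficiently large absolute constant. For a matrix $H$, let $\Lambda^sH$ be the matrix of its $s\times s$ minors, so that $\Lambda^s(HH')=\Lambda^sH\,\Lambda^sH'$. Put $\chi_s(H)=\operatorname{tr}\Lambda^sH$, the $s$-th elementary symmetric polynomial of the eigenvalues.

### 3.1. One Badly Conditioned System

We first show that large minors of a random unitary matrix stay nearly unbiased, even after conditioning on a very unlikely event.

**Lemma 3.1** *Let $V$ be a Haar unitary matrix, let $1\le s\le d$, and let $S$ be a set with $\Pr(V\in S)\ge e^{-s^2}$. With $A_0=64e^4$,*

$$\big\|\mathbb E[\Lambda^sV\mid V\in S]\big\|_F^2\le(A_0s/d)^s .$$

**Proof:** Let $G$ have independent complex Gaussian entries with $\mathbb E|G_{ij}|^2=1$. Its distinct minors of order $k$ are orthogonal and have second moment $k!$. Fix coefficients $Z$ with $\|Z\|_F=1$, and put

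$$f(G)=\sum_{|I|=|J|=s}Z_{IJ}\det G_{IJ}.$$

Expanding the determinant of a sum gives

$$f(G+H)=\sum_{j=0}^s\ \sum_{|I'|=|J'|=j}Z^{(j)}_{I'J'}(G)\,\det H_{I'J'}, \tag{5}$$

where $Z^{(j)}_{I'J'}(G)=\sum_{I\supseteq I',J\supseteq J'}\pm Z_{IJ}\det G_{I\setminus I',J\setminus J'}$. Orthogonality yields

$$\mathbb E\|Z^{(j)}(G)\|_F^2=\binom sj^2(s-j)!\equiv n_j .$$

We also have $\|\Lambda^jH\|_F^2=\chi_j(H^*H)\le\|H\|_F^{2j}/j!$.

By Markov's inequality, the closed set $\mathcal E=\{G:\sum_j\|Z^{(j)}(G)\|_F^2/n_j\le2(s+1)\}$ has probability at least $1/2$. Let $r$ be the Frobenius distance from $G$ to $\mathcal E$. Apply (5) at a nearest point of $\mathcal E$. Since $n_j/j!=\binom sj s!/(j!)^2$, we obtain

$$|f(G)|\le\sqrt{2(s+1)}\sum_{j=0}^s\sqrt{n_j/j!}\;r^j\le\sqrt{2(s+1)2^ss!}\;e^r. \tag{6}$$

Gaussian concentration gives $\Pr(r>a)\le e^{-a^2}$. Hence $\mathbb Ee^{r^2/2}\le2$, and so $\mathbb Ee^{sr}\le2e^{s^2/2}$.

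Realize $V$ through the polar decomposition $G=VQ$. By Jensen's inequality,

$$\mathbb E[e^r\mid V\in S]\le\big(e^{s^2}\,\mathbb Ee^{sr}\big)^{1/s}\le2e^{3s/2}. \tag{7}$$

The positive factor $Q$ is independent of $V$, and its law is invariant under unitary conjugation. By Schur's lemma, $\mathbb E\Lambda^sQ=\alpha I$ with $\alpha=\mathbb E\chi_s(Q)/\binom ds$. The inequalities of Maclaurin and Jensen give

$$\alpha\ge\exp\Big(\frac sd\,\mathbb E\log|\det G|\Big)\ge\Big(\frac d{2e}\Big)^{s/2}.$$

For the last step, $|\det G|^2$ is a product of independent Gamma variables of shapes $k=1,\dots,d$, and the $k$-th has expected logarithm at least $\log(k/2)$.

Finally, $\mathbb E[f(G)\mid V\in S]=\alpha\,\mathbb E[f(V)\mid V\in S]$. Combine this with (6) and (7), and maximize over $Z$. The squared norm is at most $8(s+1)(4e^4s/d)^s\le(A_0s/d)^s$. ■

**Lemma 3.2** *Let $U_1,U_2$ be independent Haar unitary matrices, and put*

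$$u^\circ=(I-\rho_0U)^{-1}e_1,\qquad\rho_0=1-1/d .$$

*A protocol that outputs $u^\circ$ to within $d^{-3}$, with probability at least $1-d^{-6}$, has cost $\Omega(d^2)$.*

**Proof:** We have $\|u^\circ\|\le d$. Let machine 1 project its output onto the ball of radius $d$, round it toward zero with error at most $d^{-3}$, and announce the result $\hat u$. This adds $O(d\log d)$ bits and gives $\mathbb E\|\hat u-u^\circ\|^2\le8d^{-4}$. Fix the protocol's randomness so that this inequality still holds.

Let $s=\lfloor d/(2A_0)\rfloor$, and define the test vector

$$t=\sum_{j=0}^s(-1)^j\chi_j(U)\,U^{s-j}e_1 .$$

Each $\chi_j$ is an irreducible character, so $\mathbb E|\chi_j(U)|^2=1$ and $\mathbb E\|t\|^2\le(s+1)^2$.

*The solution is correlated with $t$.* Expand $u^\circ=\sum_k\rho_0^kU^ke_1$. The law of $U$ is invariant under multiplication by a phase, so only $k=s$ contributes to $\mathbb E[(u^\circ)^*t]$.

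For $1\le j\le s$, the function $\operatorname{tr}U^j$ is the alternating sum of the characters of hook shapes, in which $\chi_j$ has coefficient $(-1)^{j-1}$. Thus $\mathbb E[\chi_j(U)\operatorname{tr}U^{-j}]=(-1)^{j-1}$. By conjugation invariance,

$$\mathbb E[(u^\circ)^*t]=\frac{\rho_0^s}d\sum_{j=0}^s(-1)^j\,\mathbb E[\chi_j(U)\operatorname{tr}U^{-j}]=\rho_0^s\Big(1-\frac sd\Big)\ge0.9 .$$

The Cauchy-Schwarz inequality now gives

$$|\mathbb E[\hat u^*t]|\ge1/2. \tag{8}$$

*A short transcript is not correlated with $t$.* Fix a vector $v$. Differentiating $\det(I+z(U+ae_1v^*))$ at $a=0$ and comparing coefficients of $z^{s+1}$ shows that

$$(-1)^sv^*t=\frac{\partial}{\partial a}\chi_{s+1}(U+ae_1v^*)\Big|_{a=0}.$$

The derivative of $\Lambda^{s+1}(U+ae_1v^*)$ at $a=0$ is the composition of contraction with $v$, the map $\Lambda^sU$, and exterior multiplication by $e_1$. The first and last maps have operator norms $\|v\|$ and 1. Therefore

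$$v^*t=\operatorname{tr}(Y_v\,\Lambda^sU_1\,\Lambda^sU_2)$$

for a matrix $Y_v$ that depends only on $v$ and has operator norm at most $\|v\|$.

On the product set of one transcript, $\hat u$ is constant and $U_1,U_2$ are independent. If this set has probability at least $e^{-s^2}$, then so do both of its factors. Lemma 3.1 then bounds the absolute conditional expectation of $\hat u^*t$ by $d(A_0s/d)^s\le d\,2^{-s}$.

Suppose the total cost is at most $s^2$. The remaining transcripts then have total probability at most $(2/e)^{s^2}$, so

$$|\mathbb E[\hat u^*t]|\le d\,2^{-s}+d(s+1)(2/e)^{s^2/2}.$$

This contradicts (8) for large $d$. ■

### 3.2. Many Moderately Conditioned Systems

For an integer $1\le M\le d^{3/4}$, let

$$\rho=1-M/d,\qquad R=(1-\rho)(I-\rho U)^{-1}.$$

The matrix $R$ is normal, with $\|R\|\le1$ and condition number at most $2d/M$.

In the task $\mathrm{Solve}(d,M)$, machine 2 holds $U_2$. Machine 1 holds $U_1$ and vectors $b_1,\dots,b_M\in\mathbf C^d$, with the promise that $\|Rb_j\|\le1$ for all $j$. On every such input, with probability at least $2/3$, machine 1 must output every $Rb_j$ to within $1/8$.

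Each system becomes easier as $M$ grows. The next lemma shows that the total cost does not fall.

**Lemma 3.3** *Every protocol for $\mathrm{Solve}(d,M)$ has cost $\Omega(d^2/\log^4d)$.*

**Proof:** Given a protocol of cost $B$, we construct one for Lemma 3.2.

*Step 1: applying $R$ accurately.* Repeat the protocol $O(\log d)$ times. For each $j$, select an output that is within $1/4$ of more than half of the outputs. With probability at least $1-d^{-10}$, all errors are at most $3/8$.

Suppose machine 1 has vectors $\hat u_j$ with $\|\hat u_j-Rb_j\|\le0.9\cdot2^{-i}$, where $i=O(\log d)$. It sends them to machine 2, which returns $U_2\hat u_j$, both with $O(\log d)$ bits per entry. Machine 1 can then form vectors $b_j'$ within $0.01$ of $2^i(b_j-R^{-1}\hat u_j)$, and these satisfy the promise. Solving for them and correcting $\hat u_j$ leaves an error of at most

$$2^{-i}(3/8+0.01)\le0.9\cdot2^{-i-1}.$$

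After scaling, this refinement can start from zero. Hence $R$ can be applied to any $M$ vectors of norm at most $2d$, with error $d^{-21}$, using $O((B+Md)\log^2d)$ bits.

*Step 2: $R$ has few large eigenvalues.* If an eigenvalue $e^{i\theta}$ of $U$ gives an eigenvalue of $R$ of modulus above $1/2$, then $|1-e^{i\theta}|<3M/d$. The expected number of eigenvalues in this arc is at most $3M/2$.

The eigenvalues of a Haar unitary matrix form a determinantal process with a Hermitian kernel. Their number in an arc is therefore distributed as a sum of independent Bernoulli variables (Hough et al., 2006). By Chernoff's bound, it is at most $p=M\lceil20\log d\rceil$ with probability at least $1-d^{-10}$.

Let the columns of $Y$ be orthonormal eigenvectors for the eigenvalues of $R$ of modulus above $1/2$. Machine 1 draws a $d\times p$ complex Gaussian matrix $X$. For each row of $Y^*X$, the squared distance to the span of the other rows is below $d^{-10}$ with probability at most $d^{-10}$. The reciprocals of these squared distances sum to $\|(Y^*X)^\dagger\|_F^2$. Thus, with probability $1-O(d^{-9})$, the matrix $Y^*X$ has full row rank and

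$$\|(Y^*X)^\dagger\|\le d^6,\qquad\|X\|_F\le d. \tag{9}$$

*Step 3: recovering $u^\circ$.* The equation $(I-\rho_0U)u^\circ=e_1$ is equivalent to

$$(I-\beta R)u^\circ=\beta'Re_1,\qquad\beta=\frac{\rho_0-\rho}{\rho_0(1-\rho)},\qquad\beta'=\frac\rho{\rho_0(1-\rho)}. \tag{10}$$

Here $0\le\beta\le1-1/(2M)$ and $\beta'\le d$. Let $q=\lceil20\log_2d\rceil$, and for $a\in\mathbf C^p$ define

$$u(a)=\beta'\sum_{k=1}^q\beta^{k-1}R^ke_1+R^qXa .$$

Iterating (10) gives $u(a)-u^\circ=R^q(Xa-\beta^qu^\circ)$. By (9), some $a$ with $\|a\|\le d^7$ satisfies $Y^*(Xa-\beta^qu^\circ)=0$. For this $a$,

$$\|u(a)-u^\circ\|\le2^{-q}(d^8+d)\le2d^{-12}.$$

Using Step 1, machine 1 computes the columns of $R^k[e_1,X]$ for $k\le q+1$, each to within $d^{-20}$. For every $\|a\|\le d^7$, it can then evaluate both $u(a)$ and its residual in (10) to within $d^{-10}$. It outputs the candidate with the smallest evaluated residual. The singular values of $I-\beta R$ lie in $[1/(2M),2]$, so the error is $O(Md^{-10})\le d^{-3}$.

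Step 1 is used $O(q(p+1)/M)=O(\log^2d)$ times, and the total failure probability is below $d^{-6}$. Lemma 3.2 gives $(B+Md)\log^4d=\Omega(d^2)$. The claim follows because $Md\le d^{7/4}$. ■

### 3.3. Encoding the Systems in One Regularization Path

Problem (1) has no bias term, and all its margins equal one. The next lemma lets us use general hinge terms.

**Lemma 3.4** *Let $l$ be a multiple of 8, and let $\Phi(v)=\sum_i(\theta_i-a_i^Tv)_+$ on $\mathbf R^{n-1}$. Suppose the terms are divided between two machines. Suppose each machine has at most $l/16$ terms, and its terms satisfy $\sum_i(\|a_i\|+|\theta_i|)\le1/32$. Then each machine can form $l/2$ instances in the unit ball, without communication, such that for every $0<\lambda'\le1/32$,*

$$\arg\min P_{\lambda'}=\Big(2,\ \arg\min_v\Big\{\frac{\lambda'}2\|v\|^2+\Phi(v)\Big\}\Big).$$

**Proof:** Only the products $y_ix_i$ matter, so we specify those. For each nonzero term, take $k_i=\lceil2l(\|a_i\|+|\theta_i|)\rceil$ copies of

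$$\Big(\frac12\Big(1-\frac{l\theta_i}{k_i}\Big),\ \frac{l\,a_i}{k_i}\Big).$$

This vector has first coordinate in $[1/4,3/4]$ and norm below 1. At $w=(2,v)$, its copies contribute exactly $(\theta_i-a_i^Tv)_+$ to (1).

Each machine obtains at most $l/8$ such instances and pads them to $l/8$ with zero vectors. It then adds $l/4$ copies of $(1/2,0)$ and $l/8$ copies of $(-3/4,0)$.

At the claimed point, choose subgradients of the hinge terms that certify optimality in $v$. Their contribution to the first coordinate lies in $[-3/16,0]$. The regularizer and the copies of $(-3/4,0)$ add $2\lambda'+3/16$, so the sum lies in $[0,1/4]$. The copies of $(1/2,0)$ are at their kink and can supply any value in $[-1/4,0]$. Hence zero is a subgradient. ■

**Theorem 3.5** *There is an absolute constant $c>0$ for which the following holds. Let $\lambda\le c$ and $1\le N\le c/\sqrt\epsilon$. Let $\lambda_1>\dots>\lambda_N$ lie in $[\lambda,2\lambda]$ and be at least $\lambda/(2N)$ apart. Let $l$ be a multiple of 8, and suppose $\bar d\equiv\min\{n,l,D\}\ge c^{-2}$.*

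*Consider a two-machine protocol for data sets with $l/2$ instances from the unit ball of $\mathbf R^n$ on each machine. Suppose that on every such data set, with probability at least $2/3$, it outputs $\epsilon$-accurate models for all of $\lambda_1,\dots,\lambda_N$. Then its cost is $\Omega(\bar d^{\,2}/\log^4\bar d)$ bits.*

**Proof:** Put $d=\lfloor c\bar d\rfloor$ and $M=\min\{N,\lfloor d^{3/4}\rfloor\}$. We solve $\mathrm{Solve}(d,M)$ with one run of the protocol.

*Construction.* Identify $\mathbf C^d$ with $\mathbf R^{2d}$. By the theorem of Kashin (1977), there is a fixed $W\in\mathbf R^{4d\times2d}$ with $\|W\|=O(d^{-1/2})$ and $\|Wr\|_1\ge\|r\|$ for all $r$. In particular, the subdifferential of $r\mapsto\|Wr\|_1$ at zero contains the unit ball.

The variables are $v=(\tau,z,u,u')\in\mathbf R\times\mathbf R^M\times\mathbf C^d\times\mathbf C^d$, padded with unused coordinates. The scalar $\tau$ acts as a clock: it grows as the regularization weakens, and it turns on the switches $z_1,z_2,\dots$ in order.

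Put $\mu_j=\lambda_j/\lambda\in[1,2]$, and for $j\le M$ define

$$\tau_j=(200N-20j)/\mu_j,\qquad\theta_j=\tau_j-3/2 .$$

Since $1/\mu_{j+1}-1/\mu_j\ge1/(8N)$, we have $\tau_{j+1}-\tau_j\ge180/8-20>2$.

With $b_0=0$, define the residuals

$$r_1=u-\rho U_1u'-(1-\rho)\sum_{i=1}^Mz_i(b_i-b_{i-1}),\qquad r_2=u'-U_2u,$$

and the function

$$\begin{aligned}\Psi(v)={}&200N(400N-\tau)_++\frac{6d}M\big(\|Wr_1\|_1+\|Wr_2\|_1\big)\\&+\sum_{i=1}^M\Big(10|z_i|+20(\tau-\theta_i-z_i)_++20(z_i-1)_+\Big).\end{aligned} \tag{11}$$

This is a sum of hinge terms. Machine 2 knows those involving $r_2$, and machine 1 knows all the others.

*The path visits every solution.* We claim that for each $j\le M$, the minimizer of $\frac{\mu_j}2\|v\|^2+\Psi(v)$ is

$$\tau=\tau_j,\qquad z_i=\mathbf 1[i\le j],\qquad u=Rb_j,\qquad u'=U_2u. \tag{12}$$

At this point $r_1=r_2=0$. The quantity $\tau-\theta_i-z_i$ is positive for $i\le j$ and negative for $i>j$. The derivative in $\tau$ is therefore $\mu_j\tau_j-200N+20j=0$.

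For $r_1$ and $r_2$, take the multipliers

$$\xi_1=-\frac{2\mu_j}{1-\rho}R^*u,\qquad\xi_2=\rho U_1^*\xi_1-\mu_ju' .$$

Because $\|u\|\le1$, both have norm at most $6d/M$, so they are subgradients of the two penalties. They satisfy the optimality conditions in $u$ and $u'$:

$$\mu_ju+\xi_1-U_2^*\xi_2=0,\qquad\mu_ju'-\rho U_1^*\xi_1+\xi_2=0 .$$

In the coordinate $z_i$, the regularizer and the penalty contribute

$$\mu_jz_i+2\mu_j\operatorname{Re}\big(u^*R(b_i-b_{i-1})\big),$$

which lies in $[-10,10]$ by the promise. The second line of (11) has subdifferential $[-10,10]$ in $z_i$, both for $i\le j$ and for $i>j$. This proves (12).

*Scaling.* Let $\omega=12\sqrt{\epsilon/\lambda}$ and $\Phi(v)=\lambda\omega^2\Psi(v/\omega)$. This multiplies the coefficient vectors of the terms by $12\sqrt{\lambda\epsilon}$ and their offsets by $144\epsilon$.

In (11), the absolute offsets sum to $O(N^2)$. Outside the two penalties, the coefficient norms sum to $O(N)$.

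For the penalties, note that $(1-\rho)b_i=(I-\rho U)Rb_i$ has norm at most 2. The linear maps $v\mapsto r_1$ and $v\mapsto r_2$ thus have Frobenius norm $O(\sqrt d)$. After multiplication by $W$ they have Frobenius norm $O(1)$, so their $4d$ row norms sum to $O(\sqrt d)$.

The sum in Lemma 3.4 is therefore

$$O\Big(\sqrt{\lambda\epsilon}\,\big(N+d^{3/2}/M\big)+\epsilon N^2\Big). \tag{13}$$

If $M=N$, then $d\le cD$ gives $d^{3/2}/M\le c^{3/2}/\sqrt{\lambda\epsilon}$. Otherwise $d^{3/2}/M\le4N$. In both cases (13) is $O(c)$. Each machine has at most $13d$ terms, and at most $6d$ coordinates are used. Hence Lemma 3.4 applies when $c$ is small.

*Decoding.* The exact SVM solution for $\lambda_j$ contains the block $\omega Rb_j$. By strong convexity, an $\epsilon$-accurate model is within $\sqrt{2\epsilon/\lambda}<\omega/8$ of that solution. Machine 1 thus obtains every $Rb_j$ to within $1/8$, and Lemma 3.3 completes the proof. ■

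**Corollary 3.6** *In the worst case over the dimension, the data and the partition among $K\ge2$ machines:*

1. *the $N$ parameter values of Theorem 3.5 take $\tilde\Theta(N^{2/3}(\lambda\epsilon)^{-1/3})$ rounds;*
2. *for $\lambda$ and $\epsilon$ below an absolute constant, an $\epsilon$-accurate path above $\lambda$ takes $\tilde\Theta(\lambda^{-1/3}\epsilon^{-2/3})$ rounds.*

**Proof:** Theorem 2.2 and Corollary 2.3 give the upper bounds, since $N\le D$ in this range.

For the lower bounds, take $n=l=8\lceil D\rceil$ and place the data on two machines. One round can be simulated with $O(n\log\Pi)$ bits, so Theorem 3.5 requires $\tilde\Omega(D)$ rounds. A path supplies models for $N=\lfloor c/\sqrt\epsilon\rfloor$ equally spaced values, which gives the second statement. ■

## 4. Related Works

The solvers of Yang (2013), Lee & Roth (2015) and Ma et al. (2015; 2021) treat one parameter value. Theorem 3.5 applies to these methods with any warm-start, line search or compression scheme. It is consistent with the linear rate of Lee & Roth (2015), whose constant comes from a data-dependent error bound.

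Hastie et al. (2004) follow the exact SVM path, which can have exponentially many pieces (Gärtner et al., 2012). Giesen et al. (2012) show that order $\epsilon^{-1/2}$ solutions are sufficient, and in general necessary, for an approximate path. The grid argument in Corollary 2.3 is a version of their upper bound. Their lower bound counts solutions. At constant $\lambda$, ours shows that computing those solutions takes about $\epsilon^{-2/3}$ vectors of communication, polynomially more than writing them down.

Algorithm 1 combines variance reduction (Johnson & Zhang, 2013) with accelerated proximal point iterations (Frostig et al., 2015; Lin et al., 2015). Lee et al. (2017) use this combination in a distributed setting. The idea of reusing one sample across sub-problems is due to Jin et al. (2025), as is the resulting trade-off between samples and full gradients. Section 2 balances their trade-off over $N$ problems and accounts for finite messages. The random rounding follows Saks & Zhou (1999). A related cube-root rate for one hard-margin problem, measured in matrix-vector products, is due to Karmarkar et al. (2026).

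The multi-round lower bounds of Arjevani & Shamir (2015) restrict the vectors a machine may form, and those of Braverman et al. (2020) count gradient queries. Vempala et al. (2020) and Ghadiri et al. (2024) prove bit lower bounds for exact or relative-error solutions of linear systems and regression. Dagan et al. (2019) prove quadratic memory bounds for approximate null vectors and linear separators in one pass. These results do not address how the cost grows with the number of related problems.

Lemma 3.1 is in the spirit of the level-$k$ inequalities used in communication complexity, for example by Klartag & Regev (2011). Transferring such inequalities from Gaussian space to compact groups appears in Ellis et al. (2024). Step 3 of Lemma 3.3 uses the randomized range finder described by Halko et al. (2011).

## 5. Conclusions

For hinge-loss SVM, $N$ evenly spread regularization parameters cost $N^{2/3}$ times as much communication as one, in the worst case and up to logarithmic factors. This holds until $N$ reaches order $\epsilon^{-1/2}$, where the whole path is obtained. In particular, the path is polynomially more expensive than a single model.

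Two questions remain open. First, our bounds match when the dimension is of order $D$, and we have not determined the complexity at every other dimension. Second, the lower bound requires the models to be output. It does not rule out selecting the best parameter on a validation set more cheaply, without computing the others.
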